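# Preference inference from multiple holistic statements: integer conditions and an $n^{5/2}$ threshold for random additive value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spliet and Tervonen (2014) characterized what a general additive value model allows one to infer from a single holistic pair-wise statement. We study $k$ statements on $n$ attributes. For Pareto-optimal alternatives, the extension of their condition that adds up statements with integer weights is necessary and sufficient in all problems exactly when $k=1$, $n=2$, or $(n,k)=(3,2)$. We then consider independent random pairs with independent uniform evaluations. The pairs are compared without error by a decision maker whose partial value functions are uniformly smooth, with slopes bounded above and away from zero. For large $n$ and $n^{5/2}\le k\le n^4$, we prove a necessary and a sufficient condition for inference that match up to constants for typical pairs. In this range a new pair remains undecided with probability of exact order $(n^{5/2}/k)^{1/3}$, and $n^{5/2}$ is the threshold for inference. Integer weights decide only an exponentially small share of the pairs, even with $3^n$ statements.

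*Keywords:* Multiple criteria analysis; Preference learning; Multi-attribute value theory; Robust ordinal regression

## 1. Introduction

We study the comparison of alternatives evaluated on $n\ge2$ attributes, when all that is known about the Decision Maker (DM) is that her value function is additive and monotone and agrees with $k$ holistic pair-wise statements. Robust ordinal regression (Greco, Mousseau, & Słowiński, 2008) infers a preference when every such value function supports it, and checks this with a Linear Program (LP).

Spliet and Tervonen (2014) gave necessary and sufficient conditions for inference from one statement, and sufficient conditions for several. Their conditions accounted for all inferences in their experiments, and they doubted that the model alone infers enough to be useful. Belahcene, Labreuche, Maudet, Mousseau, and Ouerdane (2017) obtained an exact condition for several statements by dualizing the LP. The same authors (2019) recast it in terms of cancellation and showed that finding a shortest explanation is NP-complete. The dual condition has unknown rational weights. It does not tell when integer weights suffice, which pairs can be inferred, or how many statements this takes.

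In this paper we first determine for which $n$ and $k$ integer weights always suffice (Section 2). That they can fail has a precedent in comparative probability (Harrison-Trainor, Holliday, & Icard, 2016). We then analyze uniformly random pairs compared by an error-free DM with a smooth additive value function $v$ (Section 3). For large $n$ and $n^{5/2}\le k\le n^4$, inference of a typical preference $A\succsim B$ is governed by the size of $v(A)-v(B)$ relative to
$$d=n^{4/3}k^{-1/3}.$$
A large multiple of $d$ suffices, and a small multiple does not (Theorems 2 and 3). This gives the threshold $n^{5/2}$, without logarithmic factors (Theorem 4). Almost none of these inferences can be made with integer weights (Theorem 5). Section 4 discusses the results and their limits.

The share of decided pairs is the coverage of selective classification (El-Yaniv & Wiener, 2010), which has been studied for linear models (e.g., Hopkins, Kane, & Lovett, 2020). We know of no earlier determination of its order for general additive value models. Our proofs borrow the restriction to near ties from margin-based learning (Balcan & Long, 2013) and the localization argument from Bartlett, Bousquet, and Mendelson (2005). The cube root arises much as in monotone regression (Groeneboom & Jongbloed, 2014).

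## 2. Analysis of the general additive value model

Let $S=\{1,\dots,n\}$, and let $M\subset\mathbb R^n$ be a finite set of Pareto-optimal alternatives. A value function is $u(A)=\sum_{i\in S}u_i(A_i)$ with non-decreasing $u_i$. It is *compatible* with $P=\{X^j\succsim Y^j:j=1,\dots,k\}$ if $u(X^j)\ge u(Y^j)$ for all $j$.

**Definition 1.** $A\succsim B$ is *inferred* if $u(A)\ge u(B)$ for all compatible $u$. A pair is *decided* if one of its two orderings is inferred.

Write $\gamma_{XY}(i,x)=\mathbf 1(X_i>x)-\mathbf 1(Y_i>x)$ and $\gamma_j=\gamma_{X^jY^j}$.

**Definition 2.** A *certificate* for $A\succsim B$ is a rational vector $\lambda\ge0$ with
$$\sum_j\lambda_j\gamma_j(i,x)\le\gamma_{AB}(i,x)\qquad\text{for all }i,x.\tag{1}$$
Its *multiplicity* is the least integer $r\ge1$ for which $r\lambda$ is integral.

**Lemma 1** (Belahcene et al., 2017). *$A\succsim B$ is inferred if and only if it has a certificate.*

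This is Farkas' lemma applied to the increments of the $u_i$. For $k=1$ and $\lambda=1$, (1) gives the interval inclusions of Spliet and Tervonen. Dominance, transitivity and the adding up of statements all produce certificates of multiplicity one. The next theorem contains the single statement characterization and shows how far it extends.

**Theorem 1.** *Let $n\ge2$ and $k\ge1$. Every inference in every problem with $n$ attributes and at most $k$ statements has a certificate of multiplicity one if and only if $k=1$, $n=2$, or $(n,k)=(3,2)$.*

**Proof.** For an inferred preference, the solutions $\lambda\ge0$ of (1) form a polyhedron with a vertex. All coefficients are in $\{0,\pm1\}$, so for $k=1$ the vertex is integral.

Let $n=2$. List $M$ as $A^1,A^2,\dots$ with the first evaluation increasing and the second decreasing. Let $f=0$ on $A$ and on the alternatives reached from $A$ by chains of statements, and let $f=1$ elsewhere. Setting $u_1(A^m_1)=m+f(A^m)$ and $u_2(A^m_2)=-m$ gives a compatible value function equal to $f$. So if $A\succsim B$ is inferred, a chain leads from $A$ to $B$, and its $\gamma_j$ sum to $\gamma_{AB}$.

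Let $(n,k)=(3,2)$. A non-integral vertex must solve one equation for $\lambda_1+\lambda_2$ and one for $\lambda_1-\lambda_2$, so it is $(\frac12,\frac12)$. Then $\gamma_{AB}\ge\lceil(\gamma_1+\gamma_2)/2\rceil$. No $\gamma_j$ takes both signs within an attribute, so $(\gamma_1,\gamma_2)$ omits one of the values $(1,1)$, $(-1,-1)$, $(1,-1)$, $(-1,1)$. Accordingly, $\lambda=(1,1)$, $(0,0)$, $(1,0)$ or $(0,1)$ is a certificate.

For $n=k=3$, take $A=(1,0,2)$, $B=(0,1,2)$ and the statements
$$A\succsim(0,2,1),\qquad(2,0,1)\succsim B,\qquad(1,2,0)\succsim(2,1,0).$$
Here (1) reads $\lambda_1+\lambda_2=1$ and $\lambda_1\le\lambda_2\le\lambda_3\le\lambda_1$.

For $n=4$ and $k=2$, take $A=(1,0,1,0)$, $B=(0,1,1,0)$ and the statements $A\succsim(0,1,0,1)$ and $(1,0,0,1)\succsim B$. Here (1) reads $\lambda_1+\lambda_2=1$ and $\lambda_1=\lambda_2$.

In both examples the only certificate has all entries $\frac12$. The alternatives have equal coordinate sums and are therefore Pareto-optimal. Adding constant attributes covers all remaining cases. □

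## 3. Analysis of random problems

### 3.1. The model

Let $Z^j=(X^j,Y^j)$, $j=1,\dots,k$, be pairs whose evaluations are all independent and uniform on $[0,1]$. The DM orders each pair according to $v=\sum_iv_i$, where
$$v_i\in C^2[0,1],\qquad1\le v_i'\le L,\qquad|v_i''|\le L.$$
The resulting statements form $P$. Inference still ranges over all compatible value functions, smooth or not. We do not use Pareto-optimality below. For these pairs it fails with probability $O(k^22^{-n})$.

Throughout, $n$ is sufficiently large in terms of $L$, and $c,C$ denote positive constants depending only on $L$. Put
$$w=(n/k)^{1/3},\qquad d=nw,\qquad\sigma=n/\sqrt k=\sqrt{nw^3},\qquad\delta=\sigma/\sqrt n.$$
For a generic pair $Z=(X,Y)$ and $h=\sum_ih_i$, write $\Delta h=h(X)-h(Y)$ and $\Delta h_i=h_i(X_i)-h_i(Y_i)$. Let $D=\Delta v$, $D_i=\Delta v_i$ and $D_T=\sum_{i\in T}D_i$. A superscript $j$ refers to $Z^j$.

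We use symmetrization and the inequalities of Doob, Khintchine, Hoeffding and Rosenthal (see Boucheron, Lugosi, & Massart, 2013), together with the following two results. The $\xi_j$ are independent uniform signs.

*Contraction* (Meir & Zhang, 2003). For bounded functions $a_j,b$ of a parameter $\theta$ and 1-Lipschitz maps $\Phi_j$,
$$E\sup_\theta\Big[b(\theta)+\sum_j\xi_j\Phi_j(a_j(\theta))\Big]\le E\sup_\theta\Big[b(\theta)+\sum_j\xi_ja_j(\theta)\Big].$$

*Talagrand's inequality* (Bousquet, 2002). Consider a separable class of functions $0\le f\le b$ with $Ef^2\le s^2$ that contains $0$. Let $\Xi=\sup_f\sum_j(Ef-f(Z^j))$. Then $\Xi\le C(E\Xi+s\sqrt{kx}+bx)$ with probability at least $1-e^{-x}$.

**Lemma 2.** *If $|T|\ge n/3$, the density of $D_T$ has $m$th derivative bounded by $Cn^{-(m+1)/2}$ for $0\le m\le4$. The density of $D$ is at least $c/\sqrt n$ on $[-c\sqrt n,c\sqrt n]$.*

**Proof.** The characteristic function of $D_i$ is $\chi_i(s)=|Ee^{\mathrm isv_i(X_i)}|^2\ge0$. Since $|D_i|\le L$ and $D_i$ has density at most 1,
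$$1-L^2s^2/2\le\chi_i(s)\le1-c\min(s^2,1).$$
Integration by parts gives $\chi_i(s)\le C/s^2$. Hence $\int|s|^m\prod_{i\in T}\chi_i\le Cn^{-(m+1)/2}$ and $\int\prod_{i\in S}\chi_i\ge c/\sqrt n$. Fourier inversion gives the derivative bounds and the lower bound at 0. The bound on the first derivative extends the latter to the stated interval. □

### 3.2. A sufficient condition

In this subsection $n^{5/2}\le k\le n^4$, so that
$$1\le d\le\sqrt n,\qquad\sigma\ge1/n,\qquad\sigma n^{3/4}\le d,\qquad\sigma/w\le d,\qquad\sigma\sqrt{n/w}=d.\tag{2}$$

We regard $h=(h_i)$ as a function on $S\times[0,1]$ with counting times Lebesgue measure, and define the norm
$$\|h\|=\sup\{\langle\kappa,h\rangle:\|\kappa\|_\infty\le1,\ \|\kappa\|_2\le1\}.$$
Then
$$\langle|\kappa|,|h|\rangle\le\|h\|\max(\|\kappa\|_\infty,\|\kappa\|_2).\tag{3}$$
In particular, $\|h_i\|_1\le\|h\|$ and $\|h\|_1\le\sqrt n\|h\|$.

Split $h=h^\sharp+h^\flat$, where $h^\sharp=h\,\mathbf 1(|h|>2\|h\|)$. By (3), $h^\sharp$ is supported on a set of measure less than 1. Applying (3) to the indicator of this set and to $h^\flat$ gives
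$$\|h^\sharp\|_1\le\|h\|,\qquad\|h^\flat\|_2\le\sqrt2\|h\|.\tag{4}$$

For $\sigma\le\tau\le2n^{5/12}$, let $p=\Pr(0\le D\le\tau)$. By Lemma 2, $p\ge c\tau/\sqrt n$. Write $E_\tau$ and $\Pr_\tau$ for conditioning on $0\le D\le\tau$. If $F$ depends only on the attributes in $T$, then
$$E_\tau F=E[F\pi_T(D_T)],\qquad\pi_T(s)=p^{-1}\Pr(0\le s+D_{S\setminus T}\le\tau).$$
Lemma 2 gives
$$|\pi_T^{(m)}|\le Cn^{-m/2}\qquad(|T|\le2n/3,\ 0\le m\le4).\tag{5}$$
Let $\pi=\pi_\emptyset$, so that $\pi(0)=1$ and $\pi(s)=E\pi_T(s+D_T)$. For $|T|\le2$, the variable $D_T$ is bounded and centered, so
$$\pi_T^{(m)}(0)=\pi^{(m)}(0)+O(n^{-(m+2)/2})\qquad(0\le m\le2).\tag{6}$$

By (5), $E_\tau F\le C\,EF$ for any $F\ge0$ depending on at most $2n/3$ attributes. We can therefore bound a sum over the attributes by splitting it into halves. The $\Delta h_l^\flat$ are independent and centered, so (4) yields, for every $F\ge0$ depending only on attribute $i$,
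$$E_\tau\Big[F\,\Big|\sum_{l\ne i}\Delta h_l\Big|\Big]\le C\|h\|\,EF,\qquad E_\tau|\Delta h|\le C\|h\|.\tag{7}$$

Let $\eta$ be the power of two in $(\frac12\sigma n^{-5/4},\sigma n^{-5/4}]$. Let $G$ be the event that $X_i\le1-\eta$ and $Y_i\ge\eta$ for all $i$.

**Definition 3.** $\mathcal H$ is the set of continuous $h$ such that $\langle h,v\rangle=0$ and, for each $i$:

- $\int h_i=0$;
- $v_i+h_i$ is non-decreasing;
- $h_i$ is $L$-Lipschitz on $[0,\eta]$ and on $[1-\eta,1]$.

An $h\in\mathcal H$ is *admissible* if $-\Delta^jh\le D^j$ whenever $D^j\ge0$ and $Z^j\in G$.

The admissible functions form a convex set containing 0. The next lemma shows that a large perturbation of $v$ is visible on near ties.

**Lemma 3.** *For $h\in\mathcal H$, $E_\tau[\mathbf 1_G(-\Delta h)_+]\ge c_0\|h\|-Cn\eta$, where $c_0>0$ depends only on $L$.*

**Proof.** Choose $\kappa$ with $\|\kappa\|_\infty,\|\kappa\|_2\le1$ and $\langle\kappa,h\rangle\ge\frac34\|h\|$. By (3), $\sum_i\|\kappa_i\|_1\|h_i\|_1\le\|h\|$. Since $\pi_{\{i\}}(D_i)=1+O(n^{-1/2})$ and $\int h_i=0$,
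$$\sum_iE_\tau[\Delta\kappa_i\Delta h_i]=2\langle\kappa,h\rangle+O(n^{-1/2})\|h\|.$$

Put $\alpha_i=E[\Delta\kappa_iD_i]$ and $\beta_l=E[\Delta h_lD_l]=2\int h_lv_l$, so that $\sum_l\beta_l=0$. For $i\ne l$, expand $\pi_{\{i,l\}}(D_i+D_l)$ to third order. Exchanging $X_i$ with $Y_i$, or $X_l$ with $Y_l$, shows that only the monomial $D_iD_l$ contributes. By (5) and (6),
$$E_\tau[\Delta\kappa_i\Delta h_l]=\pi''(0)\alpha_i\beta_l+O(n^{-2})\|\kappa_i\|_1\|h_l\|_1.$$
We have $\sum_{i\ne l}\alpha_i\beta_l=-\sum_i\alpha_i\beta_i=O(\|h\|)$ and $\|\kappa\|_1\|h\|_1\le n\|h\|$. The terms with $i\ne l$ thus total $O(\|h\|/n)$, and $E_\tau[\Delta\kappa\Delta h]\ge\|h\|$.

The same expansion gives $E_\tau\Delta h_l=\pi'(0)\beta_l+O(n^{-3/2})\|h_l\|_1$. Hence $E_\tau\Delta h=O(\|h\|/n)$.

Next, $E_\tau[(\Delta\kappa)^2|\Delta h|]\le C\|h\|$. For the part $h^\flat$, this follows from Cauchy–Schwarz, because splitting into halves gives $E_\tau(\Delta\kappa)^4\le C$ and $E_\tau(\Delta h^\flat)^2\le C\|h\|^2$. For $h^\sharp$, split $\Delta\kappa$ into its $l$th term and two halves to get $E_\tau[(\Delta\kappa)^2|\Delta h_l^\sharp|]\le C\|h_l^\sharp\|_1$, and sum over $l$.

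Using $|\Delta\kappa|\le K+(\Delta\kappa)^2/K$ with a large constant $K$, we obtain $E_\tau|\Delta h|\ge c\|h\|$. Therefore
$$E_\tau(-\Delta h)_+=\tfrac12\big(E_\tau|\Delta h|-E_\tau\Delta h\big)\ge c\|h\|.$$

Finally, if $X_i>1-\eta$ or $Y_i<\eta$, then $-\Delta h_i\le L$. This follows from monotonicity when $X_i\ge Y_i$, and from the Lipschitz condition otherwise. By (7), the complement of $G$ contributes at most $Cn\eta(1+\|h\|)$. Since $n\eta\to0$, the lemma follows. □

**Lemma 4.** *Fix $R\ge\sigma$ and $\tau\in[\sigma,2n^{5/12}]$. With probability at least $1-\exp(-n^{1/4})$, all admissible $h$ with $\|h\|\le R$ satisfy*
$$E_\tau[\mathbf 1_G(-\Delta h-\tau)_+]\le C_0R\sqrt{\sigma/\tau},\tag{8}$$
*where $C_0$ depends only on $L$.*

**Proof.** Let $N=kp$ and $N_0=n/\delta\le n^{5/2}$. Then $N\ge cN_0\tau/\sigma$, and $N_0\eta$ is of order $n^{1/4}$.

Divide $[0,1]$ into equal cells whose length is the power of two in $(\delta/2,\delta]$. Halve the two outermost cells repeatedly until they have length $\eta$. There are at most $C/\delta$ cells, and adjacent lengths differ by a factor of at most 2. Let $\hat I$ be the union of a cell $I$ and its neighbors, and put $\mu_{iI}=|I|^{-1}\int_{\hat I}|h_i|$. For $h\in\mathcal H$,
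$$\sup_I|h_i|+\operatorname{TV}_I(h_i)\le C(\mu_{iI}+|I|),\tag{9}$$
where TV denotes total variation. For an inner cell, this follows by comparing the monotone function $v_i+h_i$ with its averages over the two neighbors. For an end cell it follows from the Lipschitz condition.

Let $\omega=\mathbf 1_G\mathbf 1(0\le D\le\tau)$ and $f_h=\omega(-\Delta h-\tau)_+$. Define $\Xi=\sup_h\sum_j(Ef_h-f_h(Z^j))$, with the supremum over $h\in\mathcal H$, $\|h\|\le R$. Symmetrization and contraction give
$$E\Xi\le2E\sup_h\sum_j\xi_j\omega^j\Delta^jh.$$

Order the indices $j$ with $\omega^j=1$ and $X_i^j\in I$ by $X_i^j$, and take the largest absolute partial sum of their signs $\xi_j$. Do the same with $Y_i^j$, and let $V_{iI}$ be the sum of the two maxima. The numbers of indices are binomial with means at most $CN|I|$, and $N|I|\ge1$. The Doob and Khintchine inequalities give $EV_{iI}^m\le C(N|I|)^{m/2}$ for $1\le m\le20$. Summation by parts and (9) give
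$$\Big|\sum_j\xi_j\omega^j\Delta^jh\Big|\le C\sum_{i,I}|I|V_{iI}+C\langle|h|,\zeta\rangle,\qquad\zeta_i=\sum_I\frac{V_{iI}}{|I|}\mathbf 1_{\hat I}.$$

The first sum has mean at most $Cn\sqrt{N\delta}=C\sigma\sqrt{NN_0}$. There are at most $CN_0$ pairs $(i,I)$, so second and twentieth moments give
$$E\|\zeta\|_2^2\le CNN_0,\qquad E\|\zeta\|_\infty\le CN_0^{1/20}\sqrt{N/\eta}\le C\sqrt{NN_0}.$$
By (3), $E\Xi\le CR\sqrt{NN_0}$.

By (9) and (3), $f_h\le2\sum_i\sup|h_i|\le C(R/\eta+n\delta)\le b$, where $b=CRN_0n^{-1/4}$. By (7), $Ef_h^2\le CbpR$. Talagrand's inequality with $x=n^{1/4}$ now gives $\Xi\le CR\sqrt{NN_0}$ with the stated probability.

For admissible $h$, all $f_h(Z^j)$ vanish, so $kEf_h\le\Xi$. Dividing by $N$ proves (8). □

Evaluations near the ends of a scale require a correction term. With $\rho(x)=\min(x,1-x)$, define
$$\psi(x)=\min\{\rho(x)^{-2/3},\,n^{-3/4}\rho(x)^{-5/3}\},\qquad\Gamma(A)=\sigma\sum_i\psi(A_i).$$
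Since $\int_0^1\psi\le9n^{-1/4}$, (2) shows that $E\Gamma(A)\le9d$ for a uniformly random $A$.

**Theorem 2.** *Let $n^{5/2}\le k\le n^4$. With probability at least $1-\exp(-n^{1/5})$, the preference $A\succsim B$ is inferred for all $A,B\in[dn^{-3/2},1-dn^{-3/2}]^n$ that satisfy*
$$v(A)-v(B)\ge C\big(d+\Gamma(A)+\Gamma(B)\big).$$

**Proof.** Choose a constant power of two $C_1\ge1$ with $C_0/\sqrt{C_1}\le c_0/2$, and let $R=C_2\sigma$ for a large constant $C_2$. With the stated probability, (8) holds for all $\tau=2^m\sigma\le2n^{5/12}$, $m\ge0$. We work on this event.

*A bound on the norm.* Suppose that an admissible $h$ has $\|h\|=R$. Lemma 3 and (8), with $\tau=C_1\sigma$, give $c_0R/2\le C_1\sigma+Cn\eta$. This is false for large $C_2$, because $n\eta\le\sigma$. By convexity, every admissible $h$ has $\|h\|<R$.

*Evaluations near the ends.* Let $h$ be admissible, and suppose $\rho=\rho(x)\in[dn^{-3/2},n^{-3/4}]$. Take the value $\tau=2^m\sigma$ in $[\sigma\rho^{-2/3},2\sigma\rho^{-2/3})$. It is allowed because $\sigma\rho^{-2/3}\le d^{5/6}\le n^{5/12}$.

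For $Y_i\in J=[x,x+\rho]$, monotonicity gives
$$-\Delta h\ge h_i(x)-L\rho-|h_i(X_i)|-\Big|\sum_{l\ne i}\Delta h_l\Big|.$$
Since $x\ge\eta$ and $n\eta\to0$, (5) and (6) give $\Pr_\tau(G,\,Y_i\in J)\ge c\rho$. Restricting (8) to $Y_i\in J$ and using (7), we obtain
$$h_i(x)\le C\big(\rho+\tau+R+R\rho^{-1}\sqrt{\sigma/\tau}\big)\le C\sigma\rho^{-2/3}.$$
The last step uses $\rho^{5/3}\le n^{-5/4}\le\sigma$. The same argument with $X_i\in[x-\rho,x]$ bounds $-h_i(x)$. Thus $|h_i(x)|\le C\sigma\psi(x)$.

*The other evaluations.* Let $T=\{i:\rho(A_i)>n^{-3/4}\}$. For $i\in T$, put $\ell_i=\min(\rho(A_i),w)$ and $\kappa_i=\ell_i^{-1}\mathbf 1_{[A_i-\ell_i,A_i+\ell_i]}$, and let $\kappa_i=0$ otherwise. Monotonicity gives $|h_i(A_i)|\le\int\kappa_i|h_i|+Lw$ for $i\in T$. Moreover, $\|\kappa\|_\infty\le n^{3/4}+1/w$ and
$$\|\kappa\|_2\le\sqrt{2n/w}+\Big(\sum_{i\in T}\frac2{\rho(A_i)}\Big)^{1/2}\le\sqrt{2n/w}+n^{3/4}+\sum_{i\in T}\psi(A_i).$$
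Combining (2), (3) and the previous step gives
$$|h(A)|\le C(d+\Gamma(A)),\tag{10}$$
and the same holds for $B$.

*Conclusion.* Let $u$ be compatible. Only finitely many evaluations matter, so we may take the $u_i$ continuous. Obtain $\bar u_i$ by freezing $u_i$ outside $[\eta,1-\eta]$ at its values at the endpoints. Then $\Delta\bar u\ge\Delta u$ on $G$, and $\bar u=u$ at $A$ and $B$.

If all $\bar u_i$ are constant, then $u(A)=u(B)$. Otherwise, subtract constants so that all $\bar u_i$ and $v_i$ have integral zero. By monotonicity, $a=\langle\bar u,v\rangle/\langle v,v\rangle>0$, and $h=\bar u/a-v$ is admissible. By (10) and the hypothesis,
$$\big(u(A)-u(B)\big)/a=v(A)-v(B)+h(A)-h(B)\ge0.\qquad□$$

### 3.3. A necessary condition

To prevent an inference, we raise the value of $B$ on half of the attributes. The other half is used to repair the statements that this violates.

**Theorem 3.** *Let $n^2\le k\le n^4$ and $n^{-1/4}\le t\le1$. Fix $A,B\in[0,1]^n$ with $|A_i-B_i|\ge\frac14$ for at least $n/2$ attributes. If $v(A)-v(B)\le td/4$, then $A\succsim B$ is inferred with probability at most $Ct$.*

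**Proof.** Let $S_1$ consist of $\lceil n/2\rceil$ such attributes, and let $S_2=S\setminus S_1$. For $i\in S_1$, put $g_i(x)=t(w-|x-B_i|)_+$. Since $w\le n^{-1/3}$, we have $g(B)-g(A)\ge td/2$.

Divide $[0,1]$ into $q=\lceil1/(t\delta)\rceil$ equal cells, and let $\phi(x)=\sin(2\pi qx)/(2\pi q)$. For $i\in S_2$ and coefficients $\beta_{iI}\in[-1,1]$, put $\phi_i^\beta=\beta_{iI}\phi$ on cell $I$. All $g_i$ and $\phi_i^\beta$ are 1-Lipschitz, so $u=v+g+\phi^\beta$ is a value function. Also
$$|\phi^\beta(A)-\phi^\beta(B)|\le n/q\le tdn^{-1/6},$$
so $u(B)>u(A)$ for every $\beta$. It remains to show that some $\beta$ makes $u$ compatible, except with probability $Ct$.

*Duality.* For $i\in S_2$, define $a_{iI}\in\mathbb R^k$ by
$$a_{iI}^j=\phi(X_i^j)\mathbf 1(X_i^j\in I)-\phi(Y_i^j)\mathbf 1(Y_i^j\in I),$$
and let $F(y)=\sum_{i,I}|\langle y,a_{iI}\rangle|$. If no $\beta$ works, the compact convex set of vectors $(\operatorname{sgn}(D^j)\Delta^ju)_j$ misses the non-negative orthant. Separation then gives $y\ne0$ with
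$$F(y)<\sum_j|y_j|\big(|\Delta^jg|-|D^j|\big).\tag{11}$$

Let $\mathcal F$ record all evaluations on $S_1$ and the cells of all evaluations on $S_2$. Given $\mathcal F$, the vectors $a_{iI}$ are independent and symmetric. Comparing their second and fourth moments gives
$$E[F(y)\mid\mathcal F]\ge c\,\nu(y),\qquad\nu(y)=\frac1q\sum_{i\in S_2}\sum_I\Big(\sum_{j:X_i^j\in I}y_j^2\Big)^{1/2}.$$
Note that $\nu$ is an $\mathcal F$-measurable norm.

Write $\tilde D^j=E[D^j\mid\mathcal F]$ and $e^j=D^j-\tilde D^j$, and let $\Delta\phi=\sum_{i\in S_2}(\phi(X_i)-\phi(Y_i))$. Define
$$W^j=|\Delta^jg|+|e^j|+|\Delta^j\phi|,\qquad z_j=\big(W^j-\tfrac14|\tilde D^j|\big)_+,\qquad Q^2=\max_{i\in S_2,\,I}\sum_{j:X_i^j\in I}z_j^2.$$
Applying Cauchy–Schwarz within each cell and averaging over $i\in S_2$ gives
$$\sum_j|y_j|z_j\le\nu(y)\,qQ/|S_2|.\tag{12}$$

Normalizing $\nu(y)=1$ in (11), we see that failure implies $c\le\Xi+qQ/|S_2|$, where
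$$\Xi=\sup_{\nu(y)\le1}\Big(E[F(y)\mid\mathcal F]-F(y)-\tfrac12\sum_j|y_j||\tilde D^j|\Big)\ge0.$$
Conditionally on $\mathcal F$, symmetrize over the pairs $(i,I)$ and apply contraction to remove the absolute values in $F$. The random signs can then be dropped, because the $a_{iI}$ are symmetric. Since $\sum_{i,I}a^j_{iI}=\Delta^j\phi$, (12) gives
$$E\Xi\le2E\sup_{\nu(y)\le1}\sum_j\Big(y_j\Delta^j\phi-\tfrac14|y_j||\tilde D^j|\Big)\le\frac{2q\,EQ}{|S_2|}.$$
By Markov's inequality, the failure probability is at most $Cq\,EQ/n$.

*Estimating $Q$.* Fix $i\in S_2$ and a cell $I$, and condition on $X_i\in I$. Each of $\Delta g$, $e$ and $\Delta\phi$ is a sum of independent centered terms. These terms are bounded by $Ct\sigma$ and have total variance at most $Ct^2\sigma^2$; here we use $w\le\sigma$, $nw^3=\sigma^2$ and $\sqrt n/q\le t\sigma$. By Rosenthal's inequality, their absolute moments of order $m\le25$ are at most $C(t\sigma)^m$.

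Write $W=W_1+W_2$ with $W_1=|\Delta g|$, so that $W_s$ depends only on the attributes in $S_s$. If $z>0$, then $|D|\le5W$. Hence
$$z^m\le\sum_{s=1,2}(2W_s)^m\,\mathbf 1(|D|\le10W_s).$$
Given the evaluations on $S_s\cup\{i\}$, the density of $D$ is at most $C/\sqrt n$ by Lemma 2. For $1\le m\le24$, it follows that
$$k\,E\big[(z/t\sigma)^m\mathbf 1(X_i\in I)\big]\le\frac{Ckt\sigma}{q\sqrt n}\le Ct^2n.$$

Thus $\sum_j(z_j/t\sigma)^2\mathbf 1(X_i^j\in I)$ has mean at most $Ct^2n$. By Rosenthal's inequality, its twelfth central moment is at most $C(t^2n)^6$. There are at most $n^3$ pairs $(i,I)$, and $t^2n\ge\sqrt n$, so
$$E(Q/t\sigma)^2\le Ct^2n+Cn^{1/4}\sqrt{t^2n}\le Ct^2n.$$
Therefore $EQ\le Ct^2n\delta$, and $q\,EQ/n\le Ct$. □

### 3.4. The number of statements needed

Let $(A,B)$ be a new uniformly random pair, independent of $P$. Let $U(n,k)$ be the probability that it is not decided.

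**Theorem 4.** *For $n^{5/2}\le k\le n^4$,*
$$c\,(n^{5/2}/k)^{1/3}\le U(n,k)\le C\,(n^{5/2}/k)^{1/3}.$$
*As $n\to\infty$ with $L$ fixed, $U(n,k)\to1$ if $k/n^{5/2}\to0$, and $U(n,k)\to0$ if $k/n^{5/2}\to\infty$.*

**Proof.** Put $\varepsilon=d/\sqrt n=(n^{5/2}/k)^{1/3}$ and $D=v(A)-v(B)$.

For the upper bound, the pair lies outside the box of Theorem 2 with probability at most $4\varepsilon$. Write the right-hand side of the condition in that theorem as $H_1+H_2$, where each $H_s\ge0$ depends on one half of the attributes and $EH_s\le Cd$. Conditioning on that half and using Lemma 2 gives $\Pr(|D|\le2H_s)\le C\varepsilon$. Hence $U\le C\varepsilon+\exp(-n^{1/5})\le C\varepsilon$.

For the lower bound, note that $\Pr(|A_i-B_i|\ge\frac14)=\frac9{16}$. The separation hypothesis of Theorem 3 therefore holds with probability at least $1-e^{-cn}$. Since $v$ is compatible, only the ordering that agrees with $v$ can be inferred. Choose $t$ to be a small constant, so that the bound in Theorem 3 is at most $\frac12$. By Lemma 2, $\Pr(|D|\le td/4)\ge c\varepsilon$, and so $U\ge c\varepsilon$.

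Finally, $U$ is non-increasing in $k$. If $k/n^{5/2}\to\infty$, apply the upper bound to $\min(k,n^4)$. If $k/n^{5/2}\to0$, we may assume $k\ge n^2$. Then $\varepsilon\to\infty$ and $\varepsilon\le n^{1/6}$. Theorem 3 with $t=\varepsilon^{-1/2}$ and Chebyshev's inequality give
$$1-U\le C\varepsilon^{-1/2}+\Pr\big(|D|>\sqrt{\varepsilon n}/4\big)+e^{-cn}\to0.\qquad□$$

Our last result shows that these inferences rely on fractional weights.

**Theorem 5.** *Let $k\le3^n$ and $r\ge1$. The new pair is decided by a certificate of multiplicity at most $r$ with probability at most $2\cdot4^{-n}+2\exp(-cn/r^2)$.*

**Proof.** Fix a set $J$ of $s\ge0$ statements. On attribute $i$, their evaluations and those of $A$ and $B$ are almost surely distinct. They cut $[0,1]$ into consecutive gaps of lengths $\ell_0,\dots,\ell_{2s+2}$. Put
$$\Lambda_i(J)=\sum_{m=0}^s\min(\ell_{2m},\ell_{2m+1}).$$

Suppose $A\succsim B$ has a certificate with support $J$ and multiplicity $r'\le r$, where each $\gamma_j$ is oriented as stated by the DM. The function $r'(\gamma_{AB}-\sum_j\lambda_j\gamma_j)$ takes non-negative integer values and jumps at each cut point. It is therefore at least 1 on one of any two adjacent gaps. Integrating it against $v_i'\ge1$, summing over $i$, and using that $v$ is compatible, we get
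$$r\,|v(A)-v(B)|\ge\sum_i\Lambda_i(J).\tag{13}$$
The same inequality follows from a certificate for $B\succsim A$.

Represent the gaps as normalized independent exponential variables. For two such variables, twice their minimum and their absolute difference are again independent standard exponentials. Hence $2\Lambda_i(J)$ has the Beta$(s+1,s+2)$ law, and $\Pr(2\Lambda_i(J)\le x)\le(4x)^{s+1}$.

If $\sum_i\Lambda_i(J)\le2^{-10}n$, then at least $n/2$ attributes have $2\Lambda_i(J)\le2^{-8}$. By independence, this has probability at most $2^n2^{-3(s+1)n}\le4^{-(s+1)n}$. The sum over all $J$ is at most
$$\sum_{s\ge0}k^s4^{-(s+1)n}\le2\cdot4^{-n}.$$
Outside this event, (13) forces $|v(A)-v(B)|\ge2^{-10}n/r$. Hoeffding's inequality completes the proof. □

## 4. Discussion

Theorem 1 shows that the single statement condition of Spliet and Tervonen extends to several statements, with integer weights, only in a few cases. In the random model the exceptions to it become the rule. When $k/n^{5/2}\to\infty$ and $k\le3^n$, almost every pair is decided, but almost none has a certificate of multiplicity $o(\sqrt n)$. Rules that chain or add up statements with integer weights thus recover a vanishing share of what the LP infers, however well they perform on small problems.

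Theorem 4 quantifies the doubts of Spliet and Tervonen about the usefulness of the model. Polynomially many random statements suffice, but the number needed is of order $n^{5/2}$. Beyond that point, and up to $k=n^4$, the undecided share falls only as $k^{-1/3}$.

Theorems 2–5 are asymptotic in $n$, and their constants are not optimized. They assume independent attributes, independently drawn pairs and error-free answers from a DM with the regularity stated in Section 3.1. We have not determined the order of $U(n,k)$ for $k>n^4$, nor the effect of adaptively chosen questions.
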